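# A Short Proof of the Rate-Distortion Theorem for Symmetric Stable Sources under a Strength Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzeddine, Fahs and Abou-Faycal found that a memoryless symmetric $\alpha$-stable source ($0<\alpha\le 2$) of strength $\sigma$ has rate-distortion function $\max\{\log(\sigma/D),0\}$ when the time-averaged strength of the error is limited to $D>0$. We give a short proof that quotes no coding theorem and no maximum-entropy theorem. The converse is one application of Jensen's inequality. The direct part uses the weak law of large numbers and two symmetries, and yields codes that meet the constraint at every letter. The proof extends to isotropic stable vectors and to vectors of independent symmetric $\alpha$-stable components.

**Index Terms.** Alpha-stable, heavy-tailed, rate-distortion, strength, random coding.

## I. Introduction

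Since Shannon's paper of 1959 [1], the standard example of lossy compression has been the Gaussian source under mean square error. Its rate-distortion function is the logarithm of a ratio of standard deviations. The heavy-tailed counterparts of the Gaussian law are the $\alpha$-stable laws with $\alpha<2$ [2]. They have infinite variance, so another measure of the error is needed.

Fahs and Abou-Faycal [3] introduced such a measure, now called the *strength*. Verdú [4] used it for the Cauchy source. Ezzeddine, Fahs and Abou-Faycal [5, Theorem 2] then showed that the Gaussian formula persists for every symmetric stable source, with strength in place of standard deviation. The Cauchy case is the starting point of their recent work [6].

The strength is defined implicitly and is not an expectation. How much machinery does this really require? We know of two earlier treatments:

1. The one in [4] concerns $\alpha=1$. As described in [5], it rests on a convexity property of the strength for Cauchy mixtures.
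2. The one in [5] solves a mutual information minimization using the maximum-entropy theorem and the continuity properties of [3]. It then passes to a separable distortion, verifies four hypotheses, and invokes the rate-distortion theorem for general alphabets and unbounded distortions [7, Theorem 25.1]. The coding argument is thus left to that theorem. Returning from the separable distortion to the strength also needs a further step (Remark 1).

We work directly with codebooks, in three moves:

- First, we bound the size of any code by Jensen's inequality. This replaces the entropy maximization, the single-letter reduction and the convexity check.
- Second, we build the source block by adding stable noise to one extra random word. By symmetry, that word rarely beats a large independent codebook. This replaces the general coding theorem and needs no typical set for the distortion.
- Finally, we close the codebook under cyclic shifts. All error letters then have the same law, and the strength constraint follows from its definition.

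The formula and the stable backward channel are those of [4], [5], and the individual devices are classical. The converse is a form of the Shannon lower bound [1], [8]. Treating the test-channel word as one more codeword is Omura's idea [9], [10, Ch. 7]; see [11] for a related rank-based analysis. Thresholding a likelihood ratio and keeping a fallback codeword are standard [7, Ch. 25], as is symmetrizing a code. Our contribution is to combine them into a complete proof that needs only three elementary properties of the stable law.

Section II recalls the definitions, Section III states the results, and Section IV concludes. Appendix A records the three properties and Appendix B contains the proofs.

**Notations:** Logarithms are natural. A bold symbol such as $\mathbf x=(x_1,\dots,x_n)$ is a block of $n$ letters. Letters lie in $\mathbb R^d$, with $d=1$ unless stated otherwise. Equality in law is written $\overset{d}{=}$, and IID means independent and identically distributed.

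## II. Preliminaries

### A. Stable Distributions

**Definition 1.** For $0<\alpha\le2$ and $\gamma>0$, the symmetric $\alpha$-stable law $S(\alpha,\gamma)$ on $\mathbb R^d$ has characteristic function $\exp(-\gamma^\alpha\|\theta\|^\alpha)$.

For $d>1$ this is the isotropic law, called sub-Gaussian in [5]. We fix a reference variable $Z\sim S(\alpha,\alpha^{-1/\alpha})$ with density $f$. If $X\sim S(\alpha,\gamma)$, then
$$X\overset{d}{=}\sigma Z,\qquad \sigma=\alpha^{1/\alpha}\gamma .$$

### B. The Strength of a Random Variable / Vector

Put
$$\rho(x)=\log\frac{f(0)}{f(x)},\qquad b=\mathsf E[\rho(Z)].$$

**Definition 2** ([3], [5]). The strength of $W$ is
$$s_\alpha(W)=\inf\{t>0:\ \mathsf E[\rho(W/t)]\le b\}.\tag{1}$$

The condition in (1) is the usual one, $-\mathsf E[\log f(W/t)]\le h(Z)$, with $\log f(0)$ added to both sides.

By Appendix A, $\rho$ is nonnegative and strictly increasing in $\|x\|$, and $c\mapsto\mathsf E[\rho(cZ)]$ is finite and strictly increasing on $(0,\infty)$. Hence $s_\alpha(\sigma Z)=\sigma$, and every $t>s_\alpha(W)$ satisfies the condition in (1).

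## III. The Rate-Distortion Function for Stable Sources

### A. The Rate-Distortion Problem

Let $\mathbf X$ be a block of $n$ IID source letters. A compressor followed by a decoder is a measurable map $Q$ from blocks to blocks. It is an *$(n,M,D)$-code* if it takes at most $M$ values and $\hat{\mathbf X}=Q(\mathbf X)$ satisfies
$$\frac1n\sum_{k=1}^n s_\alpha(X_k-\hat X_k)\le D.\tag{2}$$
With $M^*(n,D)$ the least such $M$, the rate-distortion function is
$$R(D)=\limsup_{n\to\infty}\frac1n\log M^*(n,D).$$
Its informational counterpart is built from $\phi_n(D)$, the infimum of $I(\mathbf X;\hat{\mathbf X})$ over all conditional laws of $\hat{\mathbf X}$ that satisfy (2).

### B. The Rate-Distortion Function

The main result is [5, Theorem 2], together with the sharper statements that the proof provides.

**Theorem 1** (Symmetric stable sources). *Let $0<\alpha\le2$ and $D>0$. Let the source be scalar and IID $S(\alpha,\gamma)$, with strength $\sigma=\alpha^{1/\alpha}\gamma$. Then*
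$$R(D)=\max\Big\{\log\frac{\sigma}{D},\,0\Big\}.\tag{3}$$
*More precisely:*

1. *Every $(n,M,D)$-code has $M\ge(\sigma/D)^n$.*
2. *If $R$ exceeds the right side of (3), then for all large $n$ some code with at most $e^{nR}$ words has $s_\alpha(X_k-\hat X_k)\le D$ for every $k$.*
3. *For every $n$, $\phi_n(D)/n$ equals the right side of (3).*

Parts 1 and 2 give (3). Part 3 is the informational version, which is not needed for (3).

**Remark 1.** Define the separable loss
$$\ell(\mathbf w)=\frac1n\sum_{k=1}^n\rho(w_k/D).\tag{4}$$
The proof in [5] treats a code with $\mathsf E[\ell(\mathbf X-\hat{\mathbf X})]\le b$ as a code satisfying (2). This is valid when the error letters share one law, but not for every code.

For example, let $\alpha=1$. Then $\rho(x)=\log(1+x^2)$, $b=\log4$, and
$$\mathsf E\Big[\rho\Big(\frac{X_1-a}{t}\Big)\Big]=\log\frac{(t+\sigma)^2+a^2}{t^2}.$$
Take codes whose mean loss is below $b$ by a fixed margin, and overwrite the first reconstructed letter with $a=n^2D$. The mean loss rises by $O(n^{-1}\log n)$, so it stays below $b$ for large $n$. Yet $s_1(X_1-a)\ge a/\sqrt3$, so the left side of (2) tends to infinity. Step 3 in Appendix B closes this gap.

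### C. Extension to Vectors

In both statements below, $0<\alpha\le2$ and the rate is measured per vector letter.

**Theorem 2** (Isotropic vectors). *For an IID $S(\alpha,\gamma)$ source in $\mathbb R^d$, with $\sigma=\alpha^{1/\alpha}\gamma$ and $D>0$,*
$$R(D)=d\,\max\Big\{\log\frac\sigma D,\,0\Big\}.$$

The formula in [5, Theorem 3] has no factor $d$, and is correct when read as a rate per real component.

**Theorem 3** (Independent components; [5, Theorem 4]). *Let the letters of an IID source have $d$ independent symmetric $\alpha$-stable components, of strengths $\sigma_1,\dots,\sigma_d$. Replace (2) by*
$$\frac1n\sum_{k=1}^n\sum_{j=1}^d s_\alpha(X_{kj}-\hat X_{kj})\le D.$$
*If $0<D<\sum_j\sigma_j$, then*
$$R(D)=\sum_{j=1}^d\log\frac{\sigma_j}{D_j},$$
*where $D_j=\min\{\lambda,\sigma_j\}$ and $\lambda>0$ is fixed by $\sum_jD_j=D$. If $D\ge\sum_j\sigma_j$, then $R(D)=0$.*

## IV. Conclusion

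For memoryless symmetric stable sources, the rate-distortion function under a strength constraint can be obtained directly from the definitions. Both bounds come from one likelihood ratio, that of a stable error density to the source density. The implicit nature of the strength costs only a factor $n$ in the number of codewords, which does not affect the rate.

## Appendix A. Three Properties of Stable Distributions

**Properties 1.** *In every dimension $d$:*

- **(P1)** *$f$ is positive and continuous, and is a strictly decreasing function of $\|x\|$.*
- **(P2)** *$\mathsf E[\rho(cZ)]<\infty$ for every $c>0$.*
- **(P3)** *If $0<\delta<\sigma$, $\tau=(\sigma^\alpha-\delta^\alpha)^{1/\alpha}$, and $Z'$ is an independent copy of $Z$, then $\tau Z'+\delta Z\overset{d}{=}\sigma Z$.*

*Proof.* Multiplying characteristic functions gives (P3). For $\alpha=2$, $Z$ is standard Gaussian and the other claims are clear.

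Let $\alpha<2$. The density is continuous because the characteristic function is integrable. It is a mixture of centered isotropic Gaussian densities [2, Section 2.5], which gives (P1). Moreover, $\|x\|^{d+\alpha}f(x)$ has a finite positive limit as $\|x\|\to\infty$ [12, Theorem 2.1]. Hence $\rho$ grows logarithmically and $\mathsf E[\log(1+\|Z\|)]<\infty$, which gives (P2). ∎

## Appendix B. Proofs of Theorems 1, 2 and 3

### A. Proof of Theorem 1

The source block has density $p(\mathbf x)=\prod_k\sigma^{-1}f(x_k/\sigma)$. For $t_1,\dots,t_n>0$, let $q(\mathbf w)=\prod_kt_k^{-1}f(w_k/t_k)$. Every part of the proof uses the identity
$$\log\frac{q(\mathbf w)}{p(\mathbf x)}=\sum_{k=1}^n\Big[\log\frac\sigma{t_k}+\rho\Big(\frac{x_k}\sigma\Big)-\rho\Big(\frac{w_k}{t_k}\Big)\Big].\tag{5}$$

#### Part 1: Converse

Let $Q$ be an $(n,M,D)$-code with set of values $\mathcal C$. Fix $\varepsilon>0$ and take $t_k=s_\alpha(X_k-\hat X_k)+\varepsilon$. The ratio $G=q(\mathbf X-\hat{\mathbf X})/p(\mathbf X)$ satisfies
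$$\mathsf E[G]=\int q(\mathbf x-Q(\mathbf x))\,d\mathbf x\le\sum_{\mathbf c\in\mathcal C}\int q(\mathbf x-\mathbf c)\,d\mathbf x\le M.$$
In (5), the term $\rho(X_k/\sigma)$ has mean $b$, while $\rho((X_k-\hat X_k)/t_k)$ has mean at most $b$. Jensen's inequality therefore gives
$$\log M\ \ge\ \mathsf E[\log G]\ \ge\ \sum_{k=1}^n\log\frac\sigma{t_k}\ \ge\ n\log\frac{\sigma}{D+\varepsilon},\tag{6}$$
where the last step uses (2) and the concavity of the logarithm. Now let $\varepsilon\to0$.

#### Part 2: Achievability

If $D\ge\sigma$, the single word $\mathbf 0$ suffices. Otherwise, choose $\delta\in(0,D)$ and $r$ with $\log(\sigma/\delta)<r<R$, and put $M=\lceil ne^{nr}\rceil$.

Draw independent blocks $\mathbf Y_0,\mathbf Y_1,\dots,\mathbf Y_M$ and $\mathbf N$. Each $\mathbf Y_m$ has IID letters distributed as $\tau Z$, with $\tau$ as in (P3), and $\mathbf N$ has IID letters distributed as $Z$. Set
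$$\mathbf X=\mathbf Y_0+\delta\mathbf N .$$
By (P3), $\mathbf X$ is a source block. It is independent of $\mathbf Y_1,\dots,\mathbf Y_M$.

*Step 1: The extra word rarely wins.* With $\ell$ as in (4), let
$$F=\{\ell(\mathbf X-\mathbf Y_0)<\ell(\mathbf X-\mathbf Y_m)\ \text{ for all }1\le m\le M\}.$$
Take every $t_k=\delta$, so that $q$ is the density of $\delta\mathbf N$, and put $L=q(\mathbf X-\mathbf Y_0)/p(\mathbf X)$. Then $L$ is the density of the law $\mathsf P$ of $(\mathbf X,\mathbf Y_0,\dots,\mathbf Y_M)$ with respect to the product $\mathsf P'$ of its marginals.

Under $\mathsf P'$, the $M+1$ words are IID and independent of $\mathbf X$, and at most one of them can be strictly best. Thus $\mathsf P'(F)\le1/(M+1)$, and
$$\mathsf P(F)\le \mathsf P(L>e^{nr})+e^{nr}\,\mathsf P'(F)\le\mathsf P(L>e^{nr})+\frac1n.$$
By (5),
$$\frac1n\log L=\log\frac\sigma\delta+\frac1n\sum_{k=1}^n\big[\rho(X_k/\sigma)-\rho(N_k)\big].\tag{7}$$
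Under $\mathsf P$, the summands are IID and integrable, with mean $b-b=0$. Since $r>\log(\sigma/\delta)$, the weak law of large numbers gives $\mathsf P(F)\to0$.

*Step 2: Discard the extra word.* Let $\mathcal C_0=\{\mathbf 0,\mathbf Y_1,\dots,\mathbf Y_M\}$. Outside $F$, some word of $\mathcal C_0$ does at least as well as $\mathbf Y_0$. On $F$, we use $\mathbf 0$. Since $\ell\ge0$,
$$\min_{\mathbf c\in\mathcal C_0}\ell(\mathbf X-\mathbf c)\le\ell(\delta\mathbf N)+\mathbf 1_F\,\ell(\mathbf X).$$
The first term on the right has mean $\mathsf E[\rho(\delta Z/D)]$. This does not depend on $n$, and is strictly less than $b$ because $\delta<D$.

For any $K>0$, the second term has mean at most
$$K\,\mathsf P(F)+\mathsf E\big[\max\{\rho(\sigma Z/D)-K,\,0\}\big].$$
Letting $n\to\infty$ and then $K\to\infty$, Step 1 and (P2) show that its mean tends to zero.

Since $\mathcal C_0$ is independent of $\mathbf X$, for all large $n$ we can therefore fix a realization of $\mathcal C_0$ with
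$$\mathsf E\Big[\min_{\mathbf c\in\mathcal C_0}\ell(\mathbf X-\mathbf c)\Big]\le b.\tag{8}$$

*Step 3: Equalize the letters.* Let $\mathcal C$ consist of all cyclic shifts of the words of $\mathcal C_0$. It has at most $n(M+1)$ words, which is at most $e^{nR}$ for large $n$.

Let $Q(\mathbf x)$ be the word $\mathbf c\in\mathcal C$ that minimizes $\ell(\mathbf x-\mathbf c)$, with ties resolved by the largest inner product $\langle\mathbf x,\mathbf c\rangle$. This specifies a unique word outside the hyperplanes $\langle\mathbf x,\mathbf c-\mathbf c'\rangle=0$, where $\mathbf c\ne\mathbf c'$ range over $\mathcal C$. Their union has probability zero, and we set $Q=\mathbf 0$ on it.

The cyclic shift $T$ preserves $\mathcal C$, $\ell$ and inner products, so $Q(T\mathbf x)=TQ(\mathbf x)$. Since $T\mathbf X\overset{d}{=}\mathbf X$, the error $\mathbf W=\mathbf X-Q(\mathbf X)$ satisfies $T\mathbf W\overset{d}{=}\mathbf W$. Its letters therefore share one law. By (8) and $\mathcal C\supseteq\mathcal C_0$,
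$$\mathsf E[\rho(W_k/D)]=\mathsf E[\ell(\mathbf W)]\le b\qquad\text{for every }k.$$
By (1), $s_\alpha(W_k)\le D$ for every $k$. This proves Part 2, and with it (3).

#### Part 3: The informational version

Let $\hat{\mathbf X}$ satisfy (2) with $I(\mathbf X;\hat{\mathbf X})<\infty$, and define $G$ as in Part 1. Let $J$ be the density of the joint law of $(\mathbf X,\hat{\mathbf X})$ with respect to the product of its marginals.

Under that product $G$ has mean $1$, so $\mathsf E[G/J]\le1$ under the joint law. Jensen's inequality gives
$$I(\mathbf X;\hat{\mathbf X})=\mathsf E[\log J]\ge\mathsf E[\log G].$$
The last two inequalities of (6) apply unchanged, and $I\ge0$. This proves the lower bound.

For $D\ge\sigma$, it is attained by $\hat{\mathbf X}=\mathbf 0$. For $D<\sigma$, it is attained by $\hat{\mathbf X}=\mathbf Y_0$ with $\delta=D$. Indeed, each error letter then has strength $D$, and (7) gives $I=\mathsf E[\log L]=n\log(\sigma/D)$. ∎

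### B. Proof of Theorem 2

In $\mathbb R^d$, the density of $tZ$ is $t^{-d}f(x/t)$. The terms $\log(\sigma/\cdot)$ in (5), (6) and (7) are therefore multiplied by $d$, and we choose $\delta$ and $r$ with $d\log(\sigma/\delta)<r<R$. The shift $T$ permutes the $n$ vector letters, and inner products are taken in $\mathbb R^{nd}$. Since Properties 1 hold in every dimension, the rest of Parts 1 and 2 is unchanged. ∎

### C. Proof of Theorem 3

If $D\ge\sum_j\sigma_j$, use the zero word. Otherwise, coding component $j$ at distortion $D_j$ by Theorem 1 gives the upper bound.

For the converse, take a code with $M$ words and write $s_{kj}=s_\alpha(X_{kj}-\hat X_{kj})$. Replace $\hat X_{kj}$ by $0$ whenever $s_{kj}>\sigma_j$. This increases neither the number of words nor the distortion, so we may assume $s_{kj}\le\sigma_j$.

Identity (5) and the first two inequalities of (6) remain valid when $\sigma$ varies from letter to letter. Apply them to the $nd$ independent scalar letters and let $\varepsilon\to0$. This shows that every $s_{kj}$ is positive and
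$$\log M\ge\sum_{k,j}\log\frac{\sigma_j}{s_{kj}}.$$
Next,
$$\log\frac{s_{kj}}{D_j}\le\frac{s_{kj}-D_j}{D_j}\le\frac{s_{kj}-D_j}{\lambda}.$$
The second inequality holds because either $D_j=\lambda$, or $s_{kj}\le\sigma_j=D_j<\lambda$. By the distortion constraint, the right side summed over $k$ and $j$ is at most zero. Hence $\log M\ge n\sum_j\log(\sigma_j/D_j)$. ∎
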